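# A Short Convergence Proof for the Block Paige–Saunders Bidiagonalization Method for Nuclear Norm Regularized Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Feng's convergence theorem for the block Paige–Saunders bidiagonalization (PSB) method for nuclear norm regularized least squares (NNRLS) problems, with the projected problems solved exactly. Once the right singular vectors of an optimal solution are fixed, the objective is bounded above by a sum of ridge regression objectives, with equality at that solution. This one comparison replaces the subdifferential of the nuclear norm, a perturbation theorem for polar factors, and an integration of subgradients. It also improves the constants and gives the conjugate gradient rate for the objective values without any assumption on the rank of the solution. The two bounds on the solution error require a coefficient matrix of full column rank. We prove them with a misprinted singular value index corrected, and show by an example that the correction is necessary.

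**Key words:** Nuclear norm regularization; Block PSB process; Krylov subspace; Quadratic majorization

**AMS:** 65F10, 65F50, 90C06, 90C25

## 1 Introduction

Low-rank approximate solutions of $CX=D$, where $C\in\mathbb R^{m\times n}$ and $D\in\mathbb R^{m\times \ell}$, are often computed from the nuclear norm regularized least squares (NNRLS) problem

$$
\min_{X\in\mathbb R^{n\times\ell}}\Big\{f(X):=\tfrac12\|CX-D\|_F^2+\mu\|X\|_*\Big\},\qquad \mu>0. \tag{1}
$$

Here $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_*$ is the sum of the singular values. Applications include multi-task learning [1, 8] and dimension reduction in multivariate regression [10].

Pong, Tseng, Ji, and Ye [8] studied primal and dual gradient methods for (1). Feng [3] proposed minimizing $f$ over the block Krylov subspace $\mathcal K_k$ built by the block Paige–Saunders bidiagonalization (PSB) process. The main result of that paper has two parts. First, the distance $\delta_k$ from an optimal solution $X_{\rm opt}$ to $\mathcal K_k$ decays linearly [3, Lemma 3]. Second, the objective error is $\mathcal O(\delta_k)$ in general and $\mathcal O(\delta_k^2)$ if $X_{\rm opt}$ has full column rank, with corresponding bounds on the solution error if $C$ has full column rank [3, Theorem 2].

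The proof in [3], which is the only one we know of, starts from the description of the subdifferential of the nuclear norm. The $\mathcal O(\delta_k^2)$ bound then needs a second-order estimate for this norm. That estimate is obtained by integrating subgradients along a segment, perturbing the matrices on the segment to full rank, and applying Li's perturbation theorem for the polar factor.

In this paper, these steps are replaced by the triangle inequality and the scalar inequality $2ab\le a^2+b^2$. They produce a quadratic function that lies above $f$ on a suitable subspace and agrees with $f$ at $X_{\rm opt}$. Hence $X_{\rm opt}$ minimizes the quadratic as well, which gives both the optimality equations and the error estimate. Apart from elementary linear algebra, the only result we quote is the Chebyshev bound from the theory of conjugate gradients, which [3] also uses. The argument does not distinguish between full-rank and rank-deficient solutions, so the $\mathcal O(\delta_k^2)$ bound holds for both. One correction to the statement is needed: in the solution error bounds of [3], $\sigma_\ell(C)$ must read $\sigma_n(C)$.

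The quadratic upper bound for the nuclear norm is not new. It is a special case of the variational formulas in [1, 9], and it underlies the one-sided iteratively reweighted least squares methods of Fornasier, Rauhut, and Ward [4] and Mohan and Fazel [7]. Kümmerle, Masak, and Stöger [6] give a recent study of such majorants. Carmon and Duchi [2] analyzed Krylov solutions of trust-region and cubic-regularized problems by comparison with a shifted quadratic. From [3] we keep the polynomial approximation of shifted linear systems, the projection of $X_{\rm opt}$ as a trial point, and the use of strong convexity. Our contribution is the observation that the majorant, taken at the unknown solution and restricted to its row space, does all the remaining work.

Section 2 fixes the setting, and Section 3 contains the proof. Section 4 treats the restarted method, Section 5 gives the example concerning the misprint, and Section 6 concludes. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\mathcal R(A)$ for the range of $A$, and $\sigma_j(A)$ for its $j$-th largest singular value.

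## 2 Preliminaries

### 2.1 The optimal solution

Since $f$ is continuous and coercive, it attains its minimum on every subspace. Fix any global minimizer $X_{\rm opt}$. We assume $X_{\rm opt}\ne0$, since the zero matrix is feasible for every projected problem and leaves nothing to approximate. With $r=\operatorname{rank}(X_{\rm opt})\le\ell$, write the singular value decomposition as

$$
X_{\rm opt}=\sum_{j=1}^r x_jv_j^{\mathsf T},\qquad x_j=X_{\rm opt}v_j,\qquad \|x_j\|_2=\sigma_j,
$$

where $v_1,\dots,v_r$ are orthonormal and $\sigma_1\ge\dots\ge\sigma_r>0$. Set

$$
H=C^{\mathsf T}C,\qquad G=C^{\mathsf T}D,\qquad H_j=H+\frac{\mu}{\sigma_j}I.
$$

Each $H_j$ is positive definite. Let $\varkappa$ be the 2-condition number of $H_1$, and let

$$
\rho=\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}.
$$

### 2.2 The Chebyshev bound

We use the following classical fact [5, Section 3.1]. If $M$ is symmetric positive definite with condition number at most $\varkappa$, then for each $k\ge1$ there is a real polynomial $p$ of degree at most $k$ with $p(0)=1$ and $\|p(M)\|_2\le2\rho^k$.

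The ratio $(\lambda_{\max}(H)+t)/(\lambda_{\min}(H)+t)$ is nonincreasing in $t>0$, so this fact applies to every $H_j$. Thus, for each $k\geq 1$, there are polynomials $p_j$ and $g_j$ with

$$
p_j(t)=1-t\,g_j(t),\qquad \deg g_j\le k-1,\qquad \|p_j(H_j)\|_2\le2\rho^k. \tag{2}
$$

## 3 The block PSB method for NNRLS

Let $D=P_1R_1$ be an economy-size QR factorization. In exact arithmetic, $k\ge 1$ steps of the block PSB process give an orthonormal basis of

$$
\mathcal K_k=\mathcal R\big(C^{\mathsf T}P_1,\ HC^{\mathsf T}P_1,\ \dots,\ H^{k-1}C^{\mathsf T}P_1\big)\ \supseteq\ \mathcal R\big(G,HG,\dots,H^{k-1}G\big).
$$

The method of [3] uses this basis to compute

$$
X_k\in\operatorname*{arg\,min}_{\mathcal R(X)\subseteq\mathcal K_k}f(X). \tag{3}
$$

No other property of the algorithm is needed. Let $\Pi_k$ be the orthogonal projector onto $\mathcal K_k$, and put

$$
\delta_k=\min_{\mathcal R(X)\subseteq\mathcal K_k}\|X_{\rm opt}-X\|_F=\|(I-\Pi_k)X_{\rm opt}\|_F .
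$$

### 3.1 Convergence analysis

The analysis rests on the following comparison.

**Lemma 1.** *We have $H_jx_j=Gv_j$ for $j=1,\dots,r$. Moreover, for all $z_1,\dots,z_r\in\mathbb R^n$,*

$$
f\Big(\sum_{j=1}^r z_jv_j^{\mathsf T}\Big)-f(X_{\rm opt})\le\frac12\sum_{j=1}^r(z_j-x_j)^{\mathsf T}H_j(z_j-x_j). \tag{4}
$$

*Proof.* Write $z=(z_1,\dots,z_r)$, $x=(x_1,\dots,x_r)$, and $Z=\sum_jz_jv_j^{\mathsf T}$. The triangle inequality and $2ab\le a^2+b^2$ give

$$
\|Z\|_*\le\sum_{j=1}^r\|z_j\|_2\le\sum_{j=1}^r\frac{\|z_j\|_2^2+\sigma_j^2}{2\sigma_j},
$$

with equality throughout when $z=x$. Expanding $\|CZ-D\|_F^2$ and using the orthonormality of the $v_j$, we obtain

$$
f(Z)\le q(z):=\frac12\|D\|_F^2+\sum_{j=1}^r\Big(\frac12z_j^{\mathsf T}H_jz_j-z_j^{\mathsf T}Gv_j+\frac{\mu\sigma_j}{2}\Big),
$$

again with equality when $z=x$. Therefore

$$
q(x)=f(X_{\rm opt})\le f(Z)\le q(z)\qquad\text{for all }z .
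$$

So $x$ minimizes the quadratic $q$, and $\nabla q(x)=0$. This says that $H_jx_j=Gv_j$. It also shows that $q(z)-q(x)$ equals the right-hand side of (4). $\square$

The decay of $\delta_k$ follows from these linear systems in the same way as in [3].

**Lemma 2.** *For every $k\ge1$, we have $\delta_k\le2\rho^k\|X_{\rm opt}\|_F$.*

*Proof.* By (2) and Lemma 1,

$$
z_j:=x_j-p_j(H_j)x_j=g_j(H_j)Gv_j\in\mathcal K_k, \tag{5}
$$

because $g_j(H_j)$ is a polynomial in $H$ of degree at most $k-1$. Hence

$$
\delta_k^2\le\sum_{j=1}^r\|x_j-z_j\|_2^2\le4\rho^{2k}\sum_{j=1}^r\|x_j\|_2^2=4\rho^{2k}\|X_{\rm opt}\|_F^2.\qquad\square
$$

We can now prove the main theorem.

**Theorem 1.** *Let $X_{\rm opt}$ have any rank $r\ge1$, let $k\ge1$, and let $X_k$ satisfy (3).*

*(i) The objective error satisfies*

$$
0\le f(X_k)-f(X_{\rm opt})\le\frac12\|H\|_2\delta_k^2+\frac{\mu\sqrt r}{2}\,\delta_k .
$$

*(ii) It also satisfies*

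$$
0\le f(X_k)-f(X_{\rm opt})\le\frac12\Big(\|H\|_2+\frac{\mu}{\sigma_r}\Big)\delta_k^2 .
$$

*(iii) When $\operatorname{rank}(C)=n$,*

$$
\|X_k-X_{\rm opt}\|_F\le\frac{\sigma_1(C)}{\sigma_n(C)}\sqrt{\Big(\delta_k+\frac{\mu\sqrt r}{\|H\|_2}\Big)\delta_k}\,.
$$

*(iv) When $\operatorname{rank}(C)=n$, we also have*

$$
\|X_k-X_{\rm opt}\|_F\le\frac{\sigma_1(C)}{\sigma_n(C)}\sqrt{1+\frac{\mu}{\sigma_r\|H\|_2}}\;\delta_k .
$$

*Proof.* Take $z_j=\Pi_kx_j$ and put $\varepsilon_j=\|x_j-z_j\|_2$. Then $\varepsilon_j\le\sigma_j$ and $\sum_j\varepsilon_j^2=\delta_k^2$. By (3) and (4),

$$
0\le f(X_k)-f(X_{\rm opt})\le\frac12\|H\|_2\delta_k^2+\frac\mu2\sum_{j=1}^r\frac{\varepsilon_j^2}{\sigma_j}.
$$

The last sum is at most $\sum_j\varepsilon_j\le\sqrt r\,\delta_k$, which gives (i). It is also at most $\delta_k^2/\sigma_r$, which gives (ii).

Now let $E=X_k-X_{\rm opt}$ and $0<t<1$. Expanding the least squares term and using the convexity of the nuclear norm, we get

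$$
f(X_{\rm opt})\le f(X_{\rm opt}+tE)\le(1-t)f(X_{\rm opt})+tf(X_k)-\frac{t(1-t)}2\|CE\|_F^2 .
$$

Subtract $f(X_{\rm opt})$, divide by $t$, and let $t\to0$. When $\operatorname{rank}(C)=n$, this yields

$$
\sigma_n(C)^2\|E\|_F^2\le\|CE\|_F^2\le2\big(f(X_k)-f(X_{\rm opt})\big).
$$

Since $\|H\|_2=\sigma_1(C)^2$, assertions (iii) and (iv) follow from (i) and (ii), respectively. $\square$

**Remark 3.1.** Lemma 2 is the statement of [3, Lemma 3]. Theorem 1 differs from [3, Theorem 2] in three ways.

- In (i) and (iii), $\sqrt r$ replaces the larger quantity $2\sqrt\ell$.
- In (ii) and (iv), the hypothesis $r=\ell$ is removed. When it holds, $\mu/\sigma_\ell$ replaces $\sqrt5\,\mu/\sigma_\ell$.
- In (iii) and (iv), the denominator printed in [3] is $\sigma_\ell(C)$. The proof there uses $\lambda_{\min}(H)=\sigma_n(C)^2$, so it too establishes the bounds with $\sigma_n(C)$. Section 5 shows that the printed bounds are false in general.

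Thus Theorem 1 implies all four assertions of [3, Theorem 2], once that misprint is corrected.

Lemma 2 and Theorem 1(ii) give the rate $\mathcal O(\rho^{2k})$ for the objective values. A different trial point removes $\sigma_r$ from the constant.

**Corollary 1.** *Let $X_{\rm opt}$ have any rank $r\ge1$, and let $X_k$ satisfy (3). Then*

$$
f(X_k)-f(X_{\rm opt})\le2\|D\|_F^2\,\rho^{2k},\qquad k\ge1 .
$$

*Proof.* Insert the vectors (5) into (4). Since $p_j(H_j)$ commutes with $H_j^{1/2}$,

$$
f(X_k)-f(X_{\rm opt})\le4\rho^{2k}\cdot\frac12\sum_{j=1}^rx_j^{\mathsf T}H_jx_j=4\rho^{2k}\big(q(0)-q(x)\big).
$$

Here $q(0)=\frac12\|D\|_F^2+\frac\mu2\|X_{\rm opt}\|_*$ and $q(x)=f(X_{\rm opt})\ge\mu\|X_{\rm opt}\|_*$. Hence $q(0)-q(x)\le\frac12\|D\|_F^2$. $\square$

## 4 Restart method

Given an iterate $X^{(i)}$, the restarted method of [3] minimizes $f$ over the matrices with range in a subspace $\mathcal K_s^{(i)}$. This subspace contains the ranges of $H^dG$ and $H^dX^{(i)}$ for $0\le d\le s-1$. The argument of Lemma 2 applies to it with one small change.

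**Theorem 2.** *Let $X_{\rm opt}$ have any rank $r\ge1$. For every $X^{(i)}\in\mathbb R^{n\times\ell}$ and $s\ge2$,*

$$
\min_{\mathcal R(X)\subseteq\mathcal K_s^{(i)}}\|X-X_{\rm opt}\|_F\le2\rho^{s-1}\|X^{(i)}-X_{\rm opt}\|_F .
$$

*Proof.* Use (2) with $k=s-1$. By Lemma 1,

$$
z_j:=x_j+p_j(H_j)(X^{(i)}-X_{\rm opt})v_j=g_j(H_j)Gv_j+p_j(H_j)X^{(i)}v_j\in\mathcal K_s^{(i)} .
$$

The matrix $Z=\sum_jz_jv_j^{\mathsf T}$ is therefore feasible, and

$$
\|Z-X_{\rm opt}\|_F^2\le4\rho^{2(s-1)}\sum_{j=1}^r\|(X^{(i)}-X_{\rm opt})v_j\|_2^2\le4\rho^{2(s-1)}\|X^{(i)}-X_{\rm opt}\|_F^2.\qquad\square
$$

**Remark 4.1.** The corresponding result [3, Theorem 3] assumes $r=\ell$. In place of $\varkappa$ it has the condition number $\xi$ of $I_\ell\otimes H+\Lambda\otimes I_n$, where $\Lambda=\mu\sum_j\sigma_j^{-1}v_jv_j^{\mathsf T}$. Theorem 2 implies that result, because

$$
\xi=\frac{\lambda_{\max}(H)+\mu/\sigma_\ell}{\lambda_{\min}(H)+\mu/\sigma_1}\ge\varkappa .
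$$

## 5 An example

We show that assertions (iii) and (iv) of [3, Theorem 2] fail with the printed denominator $\sigma_\ell(C)$. Take $m=n=2$, $\ell=k=1$, and

$$
C=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad y=\begin{pmatrix}1\\4\end{pmatrix},\qquad D=C^{-1}\Big(H+\frac{\mu}{\sqrt{17}}I\Big)y .
$$

The function $f$ is strictly convex and $\nabla f(y)=Hy-G+\mu y/\|y\|_2=0$, so $X_{\rm opt}=y$. Both $C$ and $X_{\rm opt}$ have full column rank. For $\mu<\|G\|_2$, minimization over $\mathcal K_1=\mathcal R(G)$ gives

$$
X_1=\frac{\|G\|_2^2-\mu\|G\|_2}{G^{\mathsf T}HG}\,G .
$$

As $\mu\to0^+$, we have $G\to(4,4)^{\mathsf T}$ and $X_1\to(8/5,8/5)^{\mathsf T}$. Consequently,

$$
\|X_1-X_{\rm opt}\|_F^2\to\frac{153}{25},\qquad\delta_1^2\to\frac92 .
$$

Since $\sigma_1(C)/\sigma_\ell(C)=1$, the squares of the two printed bounds are

$$
\Big(\delta_1+\frac\mu2\Big)\delta_1\qquad\text{and}\qquad\Big(1+\frac{\sqrt5\,\mu}{4\sqrt{17}}\Big)\delta_1^2 .
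$$

Both tend to $9/2<153/25$, so both bounds fail for all sufficiently small $\mu>0$.

## 6 Conclusions

The convergence theorem for the block PSB method follows from one comparison between the NNRLS objective and a sum of ridge regression objectives. The same comparison improves the constants and shows that the objective error is $\mathcal O(\rho^{2k})$ for rank-deficient solutions as well. As in [3], the analysis assumes exact arithmetic and exact solution of the projected problems, and the solution error bounds require $C$ to have full column rank. The effect of inexact inner iterations is not addressed here.
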